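# On Topology and the Optimality of Semiparametric Spatial Regression Methods

Claude

*Autonomous unpublished manuscript*

*Abstract:* Splines over triangulations, finite element smoothers, soap films and kriging are all linear in the response once their tuning parameters are fixed. We determine how much this linearity can cost on a complicated domain. For surfaces with bounded derivatives of order $m\ge2$, the worst ratio of the linear minimax risk to the minimax risk, over all polygons with at most $h$ holes, all sites and all noise levels, is of exact order $\log(2+h)$. The upper bound comes from a reduction of the smoothness class to a polytope, with constants free of the shape of the domain. The lower bound comes from a converse: up to a constant factor and polynomial trends, every symmetric polytope is the smoothness class of some planar domain. We also give a spline smoother, tuned by a convex program, that is minimax within a factor of order $\log(n+h)$ for every polygon and design. Finally, we obtain a necessary condition and a sufficient condition for the "oracle" property in variable selection. They differ by the factor $\log(2+h)$, and profile least squares cannot close this gap.

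*Key words and phrases:* Bivariate splines, Complex domains, Linear smoothers, Minimax risk, Partially linear models, Variable selection.

## 1. Introduction

Spatial data are often collected over regions broken up by coastlines, lakes and islands. Salinity in an archipelago, for example, varies smoothly through the water but may differ sharply on the two sides of an island. A smoother that ignores the boundary suffers from "leakage". Remedies include finite element smoothing (Ramsay, 2002; Sangalli, Ramsay and Ramsay, 2013), soap films (Wood, Bravington and Hedley, 2008) and penalized splines over triangulations (Lai and Wang, 2013).

Wang and Wang (2021) used such splines to select covariates in the partially linear spatial model
$$Y_i=\mathbf Z_i^\top\boldsymbol\beta+\alpha(\mathbf X_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the sites $\mathbf X_i$ lie in a planar domain $\Omega$. They remove $\alpha$ with a linear smoother, apply the SCAD penalty of Fan and Li (2001), and prove an "oracle" property. Their aim is a reliable method for domains of any shape and for unevenly distributed data.

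The available theory does not reach that far. Their results, like those of Wang et al. (2020), assume a fixed polygon, a quasi-uniform triangulation and a design density bounded above and below. Pyeon, Lim and Jeong (2026) obtained adaptive rates, again on a fixed polygon. On a fixed polygon every smooth function extends to the plane, so the effect of the boundary is absorbed into an uncontrolled constant. Bertin and Klutchnikoff (2026) allow singular boundaries, but study density estimation at one point with smoothness measured by Euclidean distance.

Three questions therefore remain: (i) whether linear smoothers are close to optimal on every domain and for every design; (ii) if not, which feature of the domain is responsible; and (iii) what follows for variable selection.

We show that the responsible feature is the number of holes $h$. Let $R$ and $R_{\rm lin}$ be the minimax and linear minimax risks for the given domain and sites. Our main result is
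$$\sup_{\text{domains with at most }h\text{ holes, sites, noise levels}}R_{\rm lin}/R\ \asymp\ \log(2+h).$$
The number of vertices, the angles, the widths of the channels and the arrangement of the sites do not enter. With $O(n^3)$ holes, it can happen that $\alpha$ is consistently estimable while no linear smoother is consistent. It can also happen that $\boldsymbol\beta$ is efficiently estimable while no profile least squares estimator is root-$n$ consistent.

We build on several earlier ideas. Donoho, Liu and MacGibbon (1990) related linear risk to the quadratic hull of a class. Javanmard and Zhang (2012) and Juditsky and Nemirovski (2018) showed that linear estimators lose at most the logarithm of the number of constraints that define a polytope or ellitope. Our class has infinitely many constraints, and the main work is to show that, when the loss matters, polynomially many in $h$ suffice. Finite descriptions of smoothness in the whole space go back to Whitney and to Fefferman and Klartag (2009). Higher order Sobolev spaces on rough planar domains were studied, for other purposes, by Shvartsman and Zobin (2016) and Nandi, Rajala and Schultz (2018). We also use the radii of Mettu and Plaxton (2003) and a corridor decomposition like that of Kapoor, Maheshwari and Mitchell (1997). Our converse is in the spirit of universality theorems for linkages (Kapovich and Millson, 2002).

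Section 2 defines the estimators and Section 3 states the results. Section 4 discusses computation, and Section 5 concludes. The appendices contain the proofs.

## 2. Methodology

Fix an integer $m\ge1$. For $f\in W^{m,\infty}(\Omega)$, put
$$|f|_m=\max_{|\nu|=m}\|D^\nu f\|_\infty,\qquad \|f\|_X^2=\sum_{i=1}^nf(\mathbf X_i)^2,\qquad \mathcal F=\{f:|f|_m\le1\}.$$
Derivatives are constrained only inside $\Omega$, so $f$ may jump across a barrier. Let $\mathcal P$ be the polynomials of degree less than $m$. Write $\mathcal F_X,\mathcal P_X\subset\mathbb R^n$ for the corresponding sets of values at the sites. The set $\mathcal F_X$ is convex, symmetric, and compact modulo $\mathcal P_X$.

### 2.1. Weighted spline estimators

Let $\triangle$ be a triangulation of $\Omega$, and let $\mathbb S$ be the $C^{m-1}$ splines of degree $3m-1$ over it. For a triangle $\tau$, let $\mathcal E_\tau(s)$ be the average over $\tau$ of $\sum_{|\nu|=m}(D^\nu s)^2$. Suppose that $\mathbb S$ can interpolate any values at the sites. Given positive weights $w=(w_\tau)$, define the symmetric matrix $\mathbf M_w$ by
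$$v^\top\mathbf M_wv=\min\Big\{\sum_\tau w_\tau\mathcal E_\tau(s):\ s\in\mathbb S,\ s(\mathbf X_i)=v_i\text{ for all }i\Big\}.$$
The usual penalized spline has hat matrix $(\mathbf I+\mathbf M_w)^{-1}$. We keep its eigenvectors but discard the rough ones, using the positive part
$$\mathbf S_w=(\mathbf I-\mathbf M_w)_+ .$$
With $\sigma^2$ the error variance, the weights $\widehat w$ minimize
$$\Phi(w)=\sum_\tau w_\tau+\sigma^2\operatorname{tr}\mathbf S_w^2\quad\text{subject to}\quad w_\tau\ge\sigma^2/\#\triangle .\tag{2.1}$$

### 2.2. Penalized profile estimators

Let $p_\lambda$ be the SCAD penalty. For an orthogonal projection $\boldsymbol\Pi$ that removes the spatial effect, define
$$\widehat{\boldsymbol\beta}=\arg\min_{\mathbf b}\ \frac1{2n}\|(\mathbf I-\boldsymbol\Pi)(\mathbf Y-\mathbf Z\mathbf b)\|^2+\sum_{j=1}^pp_\lambda(|b_j|),\tag{2.2}$$
where $\lambda\to0$ and $\sqrt n\lambda\to\infty$.

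## 3. Minimax and Asymptotic Results

Constants $c,C>0$ depend only on $m$, except in Appendix F. Define
$$R(\sigma)=\inf_{\widehat v}\sup_{v\in\mathcal F_X}E\|\widehat v(\mathbf Y)-v\|^2,\qquad \mathbf Y\sim N(v,\sigma^2\mathbf I).$$
This is the minimax risk for the surface when $\boldsymbol\beta$ is known. Let $R_{\rm lin}(\sigma)$ be the same infimum over estimators $\mathbf S\mathbf Y$, where $\mathbf S$ may depend on the domain, the sites and $\sigma$. Other radii for $\mathcal F$ are covered by rescaling $\sigma$.

Call functions *disjoint* if no two are nonzero at the same point. For $t>0$, let $N(t)$ be the largest number of disjoint $f\in\mathcal F$ with $\|f\|_X\ge t$. Then $1\le N(t)\le n$. Set $N(0)=n$.

### 3.1. Assumptions

**Assumption 1.** $\Omega$ is a compact connected region bounded by $h+1$ disjoint simple polygons. The sites are distinct nonrandom points of $\Omega$.

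**Assumption 2.** Every $v\in\mathcal F_X$ is interpolated by some $s\in\mathbb S$ with $|s|_m\le2$.

**Assumption 3.** In (1.1), $Z_{ij}=\mu_j(\mathbf X_i)+U_{ij}$, where $\alpha,\mu_1,\dots,\mu_p\in\mathcal F$. The vectors $\mathbf U_i\sim N(0,\boldsymbol\Sigma)$ and the errors $\epsilon_i\sim N(0,\sigma^2)$ are all independent. The dimension $p$, the matrix $\boldsymbol\Sigma\succ0$ and $\sigma>0$ are fixed.

Assumption 1 puts no condition on shape or spacing. Assumption 2 holds for any triangulation after enough uniform refinements; see Appendix E. Under Assumption 3, the domain and the sites may change with $n$.

### 3.2. Structure of the smoothness class

The first theorem reduces $\mathcal F$ to a polytope, up to an error of the size of the statistical error.

**Theorem 1.** *Under Assumption 1, let $t\ge0$ and $k=N(t)+h$. There are a linear operator $T$ on $W^{m,\infty}(\Omega)$ of rank at most $Ck$, and at most $Ck^2$ linear functionals $\lambda_j$, such that for all $f$,*
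$$|\lambda_j(f)|\le|f|_m,\qquad |Tf|_m\le C\max_j|\lambda_j(f)|,\qquad \|f-Tf\|_X^2\le Ct^2k\,|f|_m^2 .$$

Conversely, every symmetric polytope occurs.

**Theorem 2.** *Let $m\ge2$, and let $K=\{v\in\mathbb R^n:|\mathbf a_j^\top v|\le1,\ j=1,\dots,k\}$ be bounded. There is a polygon in the unit square with at most $Cnk$ holes, containing $n$ equally spaced collinear sites, for which*
$$K+\mathcal P_X\ \subset\ \mathcal F_X\ \subset\ CK+\mathcal P_X .$$

In particular, local polynomial approximation cannot describe the risk on domains with many holes. Take for $K$ a very long, very thin box whose long axis is generic. Then $R(\sigma)\le C\sigma^2$, but a piecewise polynomial fit of degree less than $m$ with fewer than $n/m$ pieces has arbitrarily large bias.

### 3.3. Sampling properties of the estimators

**Theorem 3.** *Under Assumption 1, for every $\sigma>0$,*
$$R_{\rm lin}(\sigma)\le C\log(2+h)\,R(\sigma),$$
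*and this bound is attained by a symmetric smoother with eigenvalues in $[0,1]$. If $m\ge2$, then for every $h$ there are a polygon with at most $h$ holes and a design for which*
$$R_{\rm lin}(1)\ge c\log(2+h)\,R(1).$$

The examples have $h\le Cn^3$, $R_{\rm lin}(1)\ge n/2$ and $R(1)\le Cn/\log n$. They also show that the next bound has the best possible order when the number of holes is allowed to grow like $n^3$.

**Theorem 4.** *Under Assumptions 1–2, for $n\ge2$ and $\mathbf Y\sim N(v,\sigma^2\mathbf I)$,*
$$\sup_{v\in\mathcal F_X}E\|\mathbf S_{\widehat w}\mathbf Y-v\|^2\le C\log(n+h)\,R(\sigma).$$

We say that an estimator has the *oracle property* if
$$P(\operatorname{supp}\widehat{\boldsymbol\beta}=S)\to1,\qquad \sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta_n)_S\to N(0,\sigma^2\boldsymbol\Sigma_{SS}^{-1}).$$
This is required for all sequences of surfaces in $\mathcal F$, and all $\boldsymbol\beta_n$ with a fixed support $S$ that converge to a vector with the same support.

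**Theorem 5.** *Suppose that Assumptions 1 and 3 hold, and write $R_n=R(n^{-1/4})$.*

*(a) If any estimator has the oracle property, then $R_n=o(\sqrt n)$.*

*(b) If $R_n\log(2+h)=o(\sqrt n)$, then (2.2) has the oracle property for a projection $\boldsymbol\Pi$ that depends only on $m$, the domain and the sites.*

*(c) Let $m\ge2$ and $p=1$, and let $b_n\to\infty$ with $b_n=o(\log n)$. There are domains and designs with $h=O(n^3)$ and $R_n\log(2+h)=O(b_n\sqrt n)$ on which some estimator has the oracle property. On them, no estimator $\mathbf Z^\top\mathbf Q\mathbf Y/\mathbf Z^\top\mathbf Q\mathbf Z$ with nonrandom $\mathbf Q\succeq0$ is uniformly root-$n$ consistent.*

Part (c) covers profile least squares, partial residual regression and generalized least squares with nonrandom tuning. It covers their SCAD versions as well, because that penalty is eventually flat near a nonzero coefficient.

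## 4. Implementation

The matrix $\mathbf M_w$ is concave in $w$, being a minimum of quadratic forms that are linear in $w$. The function $\mathbf M\mapsto\operatorname{tr}(\mathbf I-\mathbf M)_+^2$ is convex and decreasing. Hence (2.1) is a convex program, and it does not involve the responses.

Let $L_wv$ be a spline, linear in $v$, that attains the minimum defining $\mathbf M_w$. If $\mathbf S_w$ has eigenvalues $s_l$ and orthonormal eigenvectors $v_l$, the envelope theorem gives
$$\frac{\partial\Phi}{\partial w_\tau}=1-2\sigma^2\sum_ls_l\,\mathcal E_\tau(L_wv_l).\tag{4.1}$$
A gradient evaluation thus needs one constrained spline system and one eigendecomposition. The fitted surface is $L_{\widehat w}\mathbf S_{\widehat w}(\mathbf Y-\mathbf Z\widehat{\boldsymbol\beta})$.

## 5. Concluding Remarks

When the number of holes is bounded, a well-chosen linear smoother is optimal up to a constant, however complicated the boundary and however uneven the data. Holes change this because the different routes around them impose joint constraints on the surface. Those constraints can encode any symmetric polytope.

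The domains in Theorem 2 are artificial, and we do not claim that natural regions attain the lower bound. For the explicit smoother (2.1) we have proved the factor $\log(n+h)$ rather than $\log(2+h)$, and we have not bounded the mesh size that Assumption 2 requires. Dependent errors and adaptation to the radius of $\mathcal F$ are not treated.

## Appendices

### A. Some Preliminary Results

The derivatives of a Sobolev function vanish almost everywhere on its zero set, so signed sums of disjoint members of $\mathcal F$ lie in $\mathcal F$. The hypercube lower bound therefore gives
$$R(\sigma)\ge ct^2N(t)\quad(0<t\le\sigma),\qquad\text{and in particular}\quad R(\sigma)\ge c\sigma^2 .\tag{A.1}$$
If disjoint $f_l\in\mathcal F$ satisfy $\|f_l\|_X\le t$, then grouping them into sums with squared norm in $[t^2,2t^2)$ gives
$$\sum_l\|f_l\|_X^2\le3t^2N(t).\tag{A.2}$$

A *complex* is a connected space made of finitely many plane triangles, some pairs of which are glued along a common edge that separates them. Points are identified only through these gluings. A triangulation of $\Omega$ is an example. Let $d(x,y)$ be the infimum of the lengths of paths from $x$ to $y$ in the complex, and $\delta(x,y)$ the infimum of their Euclidean diameters. Both are metrics, and $|x-y|\le\delta\le d$.

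Fix a smooth $\psi$ with $0\le\psi\le1$, equal to one on the closed unit disc and compactly supported in the open disc of radius 2. A *cell* of size $\ell$ and center $z$ is a component $U$ of the part of the complex where $|x-z|<2\ell$. Its $\delta$-diameter is at most $4\ell$, and $\psi_U=\psi((\cdot-z)/\ell)1_U$ is smooth. Fix $c_0=c_0(m)$ such that $|c_0\ell^m\psi_U|_m\le1$.

A cell is *dyadic* if $\ell$ is a power of two and $z\in\ell\mathbb Z^2$. For each point and each such $\ell$, some dyadic cell has $\psi_U=1$ at that point.

**Lemma A.1.** *For $t>0$ there is a set $A_0\subset\Omega$ with $\#A_0\le N(t)$ and $\sum_i\delta(\mathbf X_i,A_0)^{2m}\le Ct^2N(t)$.*

*Proof.* Let $r(x)$ be the least $r$ for which
$$c_0^2r^{2m}\,\#\{i:\delta(x,\mathbf X_i)\le r\}\ge t^2 .$$
This function is 1-Lipschitz for $\delta$. Scan the sites in increasing order of $r$, and put a site $a$ into $A_0$ if no earlier member lies within $\delta$-distance $8r(a)$. Then $\delta(\mathbf X_i,A_0)\le8r(\mathbf X_i)$.

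For $a\in A_0$, take the cell $U\ni a$ with center $a$ and size $r(a)$. These cells are disjoint, and $\|c_0r(a)^m\psi_U\|_X\ge t$. Hence $\#A_0\le N(t)$.

For a site with $2^j\le r<2^{j+1}$, choose a dyadic cell of size $\ell=2^{j-3}$ with $\psi_U=1$ at the site. Since $4\ell<r$, we have $\|c_0\ell^m\psi_U\|_X<t$. On $U$ we have $2^{j-1}\le r<2^{j+2}$. Thus distinct chosen cells are disjoint if they agree in $j$ modulo 3 and in $z/\ell$ modulo 4. Applying (A.2) to these 48 families gives $\sum_ir(\mathbf X_i)^{2m}\le Ct^2N(t)$. ∎

A nonempty set $G$ of triangles is a *frame* if each component of the dual graph that remains after deleting $G$ is a tree, attached to $G$ along one or two edges. We call these components *pieces* and the attaching edges *doors*. We also write $G$ for the union of its closed triangles.

A *passage* is a sequence of edges $e^0,\dots,e^l$ of one of two kinds:

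- two edges of a triangle of $G$;
- the edges crossed in going through a piece from one door to the other, doors included.

For each passage and each coordinate $x_j$, put
$$a^-=\max_i\min_{e^i}x_j,\qquad a^+=\min_i\max_{e^i}x_j .$$
The *marks* of the frame are the vertices of its triangles, together with the points of $e^0$ and $e^l$ at which $x_j=a^\pm$. Here we ignore an edge on which $x_j$ is constant. There are at most $C\,\#G$ marks.

In the next two lemmas, $A\subset G$ is any finite set containing the marks, and $\omega=\delta(\cdot,A)$.

**Lemma A.2.** *If $x,y\in G$ and $\delta(x,y)<d(x,A)/25$, then $d(x,y)=|x-y|$. Consequently, $d(x,A)\le25\,\omega(x)$ for all $x\in G$.*

*Proof.* Put $x$ at the origin and choose $D$ with $\delta(x,y)<D<d(x,A)/25$. Let $B$ be the disc of radius $D$. A path from $x$ to $y$ inside $B$ yields a sequence of distinct triangles, from one in $G$ containing $x$ to one in $G$ containing $y$, glued successively along edges that meet $B$. If there is only one triangle, we are done. Otherwise the crossed edges form consecutive passages, with end edges $e_1,\dots,e_q$.

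After exchanging coordinates if necessary, $e_1$ has slope at most one in absolute value. Its endpoints are marks in a triangle containing $x$, so they are farther than $25D$ from $x$. Hence $e_1$ contains a graph over $I=[-2D,2D]$.

We show by induction that the projection of every crossed edge contains $I$. Suppose this holds up to $e_j$. Vertical lines over the interior of $I$ cross these edges in order. So the trapezoid over $I$ between $e_1$ and $e_j$ lies in the complex. Its height is a nonnegative affine function on $I$. As both edges meet $B$, the height is at most $4D$ somewhere on $[-D,D]$, and therefore at most $16D$ on $I$.

Every point of $e_j$ over $I$ is thus within $d$-distance $21D$ of $x$, and is not a mark. All edges of the next passage meet $B$, so for the first coordinate $a^+\ge-D$ and $a^-\le D$. Since $e_j$ has no mark over $I$, it follows that $a^+>2D$ and $a^-<-2D$. This completes the induction.

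The segment from $x$ to $y$ now lies in the union of the first triangle, the trapezoid between $e_1$ and $e_q$, and the last triangle. This proves the first claim. If the second failed, the first would give some $y\in A$ with $d(x,y)<d(x,A)$, which is impossible. ∎

A *field* on a set $E$ is a family $u=(u_x)_{x\in E}$ of members of $\mathcal P$. Let $\|u\|$ be the least constant such that
$$|D^\nu(u_x-u_y)(x)|\le\|u\|\,d(x,y)^{m-|\nu|}\qquad(x,y\in E,\ |\nu|<m).$$
Write $Jf$ for the field of Taylor polynomials of $f$. Integration along paths gives $\|Jf\|\le C|f|_m$.

We use Whitney's extension theorem in the following form (Stein, 1970, Chapter VI, Theorem 4, rescaled). Suppose a field on a plane set satisfies the displayed inequalities with Euclidean distance and constant one, and $|D^\nu u_x(x)|\le\ell^{m-|\nu|}$. Then it is the Taylor field of a function on $\mathbb R^2$, linear in $u$, whose derivatives of order $j\le m$ are bounded by $C\ell^{m-j}$.

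**Lemma A.3.** *(a) There is a linear map $\mathcal I$ extending fields on $A$ to fields on $G$, with $\|\mathcal Iu\|\le C\|u\|$.*

*(b) There is a linear map $V$ from fields on $G$ that vanish on $A$ and have finite norm to functions on the complex, such that*
$$JVu=u\text{ on }G,\qquad |Vu|_m\le C\|u\|,\qquad |Vu|\le C\|u\|\,\omega^m .$$
*Moreover, $Vu(x)=0$ unless $\delta(x,G)\le\omega(x)/200$.*

*Proof.* For each $x\notin A$, choose a dyadic cell $U$ with $\psi_U(x)=1$ and $\ell_U\le\omega(x)/1000<2\ell_U$. On this cell, $996\ell_U\le\omega\le2004\ell_U$. The distinct chosen cells therefore have bounded overlap, and overlapping cells have comparable sizes. So $\chi_U=\psi_U/\sum_{U'}\psi_{U'}$ satisfies $|D^\nu\chi_U|\le C\ell_U^{-|\nu|}$ for $|\nu|\le m$. From now on, sums run over the chosen cells that meet $G$. Then $\sum\chi_U=1$ in a neighborhood of $G\setminus A$.

We prove (b) first. By Lemma A.2, $d$ is Euclidean on $G\cap U$, and each point of this set is within $d$-distance $C\ell_U$ of $A$. As $u$ vanishes on $A$, Whitney's theorem extends $u|_{G\cap U}$ to a function $E_Uu$ whose derivatives of order $j\le m$ are at most $C\|u\|\ell_U^{m-j}$. Put
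$$Vu=\sum\chi_UE_Uu .$$
Leibniz's rule gives $|D^\nu Vu|\le C\|u\|\omega^{m-|\nu|}$ for $|\nu|\le m$. Hence $Vu$ extends across the finite set $A$ with zero Taylor polynomials, and all the assertions follow.

For (a), let $a(x)$ be a $d$-nearest point of $A$ to $x$, and choose $x_U\in G\cap U$. On $G\setminus A$, let $\mathcal Iu$ be the Taylor field of $\sum\chi_Uu_{a(x_U)}$. For any fixed $x\in G\setminus A$, this is also the Taylor field there of
$$\phi=u_{a(x)}+\sum\chi_U\,(u_{a(x_U)}-u_{a(x)}).$$
If $U$ meets the ball $\{\delta(\cdot,x)\le\omega(x)/100\}$, then $\delta(x,x_U)<\omega(x)/25$. Lemma A.2 then gives $d(a(x),a(x_U))\le C\omega(x)$. On that ball, therefore,
$$|D^\nu(\phi-u_{a(x)})|\le C\|u\|\,\omega(x)^{m-|\nu|},\qquad|\nu|\le m.\tag{A.3}$$

If $d(x,y)\le\omega(x)/100$, the required inequality follows from Taylor's formula for $\phi$ along a shortest path. In all other cases $\omega(x)$ and $\omega(y)$ are at most $101\,d(x,y)$, so $x,y,a(x),a(y)$ are within $d$-distance $Cd(x,y)$ of each other. We then compare $(\mathcal Iu)_x$, $u_{a(x)}$, $u_{a(y)}$ and $(\mathcal Iu)_y$ in turn, using (A.3) and the definition of $\|u\|$. ∎

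Let $B_q$ denote the unit $\ell_q$ ball of $\mathbb R^n$.

**Lemma A.4.** *Let $\xi\sim N(0,\boldsymbol\Gamma)$ with $\boldsymbol\Gamma\preceq\sigma^2\mathbf I$, and let $\Lambda\ge1$. If $P(\xi\in\Lambda\mathcal F_X+bB_2)\ge1/2$, then $\operatorname{tr}\boldsymbol\Gamma\le C\{\Lambda^2R(\sigma)+b^2\}$.*

*Proof.* Put $s^2=\operatorname{tr}\boldsymbol\Gamma$. We may assume $s\ge8b$ and, by (A.1), that $s/\sigma$ exceeds a large constant. By Anderson's inequality and the lower tail bound for Gaussian quadratic forms, every ball of radius $s/2$ has probability at most $e^{-s^2/(8\sigma^2)}$.

The set $(\Lambda\mathcal F_X+bB_2)\cap2sB_2$ has probability at least $1/4$. It therefore contains at least $e^{s^2/(8\sigma^2)}/4$ points that are $s/2$-separated. Move each by at most $b$ into $\Lambda\mathcal F_X$, and divide by $20\Lambda$. The resulting points of $\mathcal F_X$ are $s/(80\Lambda)$-separated and have norm at most $3s/20$. Fano's inequality gives $R(\sigma)\ge cs^2/\Lambda^2$. ∎

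### B. Proof of Theorem 1

Suppose first that $t>0$.

*The frame.* Triangulate $\Omega$ using only its own vertices. This triangulation is unrelated to $\triangle$, and its angles may be arbitrarily small. Its dual graph consists of a spanning tree and $h$ further edges. Root the tree, and put into $G$ the root and the endpoints of those $h$ edges.

Call a set of triangles *light* if every $f\in\mathcal F$ that vanishes on all other triangles has $\|f\|_X<t$. Process the triangles $\tau\notin G$ from the leaves upward. Let $W_\tau$ consist of $\tau$ and the descendants joined to it without passing through the current $G$. If $W_\tau$ is not light, add $\tau$ to $G$. The sets $W_\tau$ that cause additions share no triangle, so there are at most $N(t)$ additions.

Finally, close $G$ under lowest common ancestors, which at most doubles its size. Each remaining component has one door above and at most one below, and it lies in a light $W_\tau$. So $G$ is a frame with at most $Ck$ triangles and pieces, and every piece is light.

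Let $A$ consist of the marks and the following points, for each $a$ in the set $A_0$ of Lemma A.1. If $a\in G$, include $a$. Otherwise include, on each door of its piece, the point nearest to $a$. Then $\#A\le Ck$.

*The operator.* For a piece $W$, form a complex $W^+$ by gluing a copy of the adjacent triangle of $G$ at each door. These copies are a frame of $W^+$. Its set of marks $A_W$ has bounded size and maps into $A$. Let $V_W$ be the map of Lemma A.3(b) for $W^+$ and $A_W$. The natural map $W^+\to\Omega$ does not increase distances, so pulling a field back to $W^+$ does not increase its norm.

The Taylor fields on $A_W$ of functions on $\Omega$, taken modulo $\mathcal P$, form a space of bounded dimension. Give it the quotient norm induced by $|\cdot|_m$, and choose an Auerbach basis. This yields boundedly many functions $f_{Wj}$ with $|f_{Wj}|_m\le2$, and functionals with $|\lambda_{Wj}(f)|\le|f|_m$, such that
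$$g_W=P+\sum_j\lambda_{Wj}(f)f_{Wj}$$
has the same Taylor polynomials as $f$ on $A_W$. Here $P\in\mathcal P$ and the coefficients depend linearly on $Jf|_{A_W}$.

Put $u=\mathcal I(Jf|_A)$, and define
$$Tf(x)=u_x(x)\ \text{ on }G,\qquad Tf=g_W+V_W(u-Jg_W)\ \text{ on each piece }W.$$
The Taylor polynomials agree across every edge. Hence $Tf\in W^{m,\infty}(\Omega)$, and
$$|Tf|_m\le C\max\Big\{\|Jf|_A\|,\ \max_{W,j}|\lambda_{Wj}(f)|\Big\}.$$
The norm $\|Jf|_A\|$ is the largest absolute value of at most $Ck^2$ linear functionals, each bounded by $C|f|_m$. After normalizing them, we have the first two inequalities of the theorem. Since $Tf$ depends only on $Jf|_A$, the rank is at most $Ck$.

*The error.* Let $f\in\mathcal F$ and $g=V(Jf-u)$. The function $f-Tf-g$ has zero Taylor field on $G$. Its restriction to any piece, extended by zero, lies in $C\mathcal F$. As the pieces are light,
$$\|f-Tf-g\|_X^2\le Ct^2k .$$

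It remains to bound $g$. Suppose $g(x)\ne0$, and let $a\in A_0$ be $\delta$-nearest to $x$. Some path runs from $G$ through $x$ to $a$ and has diameter $D\le\delta(x,a)+\omega(x)/100$. If $a\in G$, then $\omega(x)\le\delta(x,a)$. Otherwise the path meets a door of the piece containing $a$, at a point $y$. The point of that door nearest to $a$ belongs to $A$, and its distance from $y$ is at most $|y-a|\le D$. Hence $\omega(x)\le2D$.

In both cases $\omega(x)\le3\delta(x,A_0)$. Lemmas A.1 and A.3 now give $\|g\|_X^2\le Ct^2N(t)$.

For $t=0$, replace the lightness step by adding to $G$ one triangle containing each site. Let $A$ consist of the marks and the sites. The same operator then satisfies $Tf=f$ at the sites. ∎

### C. Proof of Theorem 2

We first realize $K$ by a system of hinged plates, and then realize that system by a domain.

*Plates and hinges.* A plate is a simple polygon that carries a member of $\mathcal P$. Plates are disjoint, except that two may share a segment, called a hinge. Let the hinge lie on the line $\{l=0\}$, where $l$ is affine with unit gradient. It imposes the condition
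$$P-P'=s\,l^{m-1}\tag{C.1}$$
on the two polynomials. At a *free* hinge $s$ is arbitrary, and at an *elastic* hinge $|s|\le1$.

Condition (C.1) holds for some $s$ if and only if all derivatives of $P-P'$ of order at most $m-2$ vanish at two given points of the line. Indeed, $P-P'$ is then homogeneous of degree $m-1$ about both points, and so is constant in the direction joining them.

*Links.* Let $\lambda$ be a product of $m-1$ directional derivatives in pairwise nonparallel directions, viewed as a functional on $\mathcal P$. For each direction, choose $m$ distinct lines parallel to it. The powers $l^{m-1}$ for one direction span all members of $\mathcal P$ that are constant in that direction. Together, the powers span all polynomials of degree at most $m-2$ and $m-1$ independent forms of degree $m-1$. Their span is therefore exactly $\ker\lambda$.

Join two plates by a thin polygonal strip, cut into smaller plates by free hinges on such lines. This *$\lambda$-link* imposes $\lambda(P)=\lambda(P')$ on the end plates, and nothing else. Put
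$$\Delta=\prod_{j=1}^{m-2}(j\partial_1+\partial_2),\qquad a=\frac{\partial_2\Delta}{(m-1)!},\qquad b=\frac{\partial_1\Delta}{(m-1)!}.$$
Links exist for $a$, and for $b+\gamma a$ whenever $\gamma\notin\{1/j:1\le j\le m-2\}$. Adding one vertical elastic hinge to a $b$-link changes its condition to $|b(P)-b(P')|\le\kappa$, where $\kappa=(m-2)!$.

*The array.* Take a U-shaped base plate whose floor has its upper edge on $\{x_2=0\}$. After subtracting a common polynomial, the base carries zero. Attach $n$ plates to the floor by free hinges, the $i$th containing the site $(i,1)$. That plate carries $v_ix_2^{m-1}$. Its value at the site and its value of $a$ both equal $v_i$.

Above these plates, place a grid of plates with $k$ rows and $n$ columns. Join each column together, and to the plate below it, by $a$-links. Then $a=v_i$ throughout column $i$.

Join row $j$ from the left arm of the base to the right arm by links for $b+\gamma_{ji}a$, $i=1,\dots,n+1$, where
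$$\gamma_{j,n+1}=0,\qquad\gamma_{ji}-\gamma_{j,i+1}=\kappa\,(\mathbf a_j)_i .$$
Make the last link elastic. The forbidden values of $\gamma$ are avoided by a perturbation of the $\mathbf a_j$ that changes $K$ by a factor of at most two.

Put $v_0=v_{n+1}=0$ and add the link conditions along row $j$. The values of $b$ telescope, leaving
$$\Big|\sum_{i=1}^{n+1}\gamma_{ji}(v_i-v_{i-1})\Big|=\kappa\,|\mathbf a_j^\top v|\le\kappa .$$
Conversely, if $v\in K$, we can solve for the values of $b$ from left to right, and then for all the polynomials, linearly in $v$. So the attainable site values are exactly $K+\mathcal P_X$. The system is planar and has at most $Cnk$ hinges.

*The domain.* Let $\Lambda\to\infty$ and $\eta=\Lambda^{-2}$. Constants in $O(\cdot)$ may now depend on the plate system. At each hinge, trim the two plates to open the gap $|l|<2\eta$. Bridge the gap by two thin winding corridors, each within distance $C\eta$ of its own fixed interior point of the hinge.

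Each corridor crosses the strip $|l|\le\eta$ an odd number $q$ of times and has length at most $Cq\eta$. Choose $q\eta\asymp\Lambda$ at elastic hinges and $q\eta\asymp\Lambda^2$ at free ones. The result is a polygon with at most $Cnk$ holes.

Given $v\in K$, let $f$ equal the corresponding polynomial on each plate. Along a corridor, let each crossing of the strip add the fraction $1/q$ of the jump $s\,l^{m-1}$. To do so, fix a smooth step $\chi$ from zero to one on $[-1,1]$, and use $\chi(l/\eta)\,l^{m-1}$ or $\{1-\chi(l/\eta)\}\,l^{m-1}$, according to the direction of crossing. The derivatives of order $m$ are then at most $C|s|/(q\eta)$. The values of $s$ at free hinges are bounded over $v\in K$, so $|f|_m\le C/\Lambda$ for large $\Lambda$. Thus $c\Lambda K+\mathcal P_X\subset\mathcal F_X$.

Conversely, let $|f|_m\le1/\Lambda$. On each plate, $f$ is within $O(1/\Lambda)$ of a member of $\mathcal P$ in the $C^{m-1}$ norm. Along a corridor of length $L$ near the point $z$, the Taylor polynomial of $f$ changes by an integral of forms of degree $m-1$. These forms are centered within $C\eta$ of $z$ and have coefficients at most $C/\Lambda$. So the derivatives of the Taylor polynomial at $z$ of order at most $m-2$ change by at most $CL\eta/\Lambda=O(1/\Lambda)$. At an elastic hinge, those of order $m-1$ change by at most $CL/\Lambda\le C$.

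The plate polynomials therefore satisfy the fixed homogeneous linear system (C.1) up to $O(1/\Lambda)$. They lie within $O(1/\Lambda)$ of an exact solution, which has $|s|\le C$ at the elastic hinges. Since $K$ has nonempty interior, the site values of $f$ lie in $CK+\mathcal P_X$ for large $\Lambda$.

Finally, dilating the domain by $\rho$ multiplies $\mathcal F_X$ by $\rho^m$. Taking $\rho^m\asymp1/\Lambda$ gives the stated inclusions, and a translate of the domain fits in the unit square. ∎

### D. Proof of Theorem 3

*Upper bound.* Write $R=R(\sigma)$. If $h\sigma^2\le R$, apply Theorem 1 with $t=\sigma$. By (A.1), least squares on the range of $T$ has risk at most $C\sigma^2\{N(\sigma)+h\}\le CR$.

If $h\sigma^2>R$, apply Theorem 1 with $t^2=R/h$. By (A.1), $N(t)\le Ch$. So there are at most $Ch^2$ functionals, and $\|f-Tf\|_X^2\le CR$ on $\mathcal F$.

Let $\mathcal Q$ be the convex hull of $\{vv^\top:v\in\mathcal F_X\cap\mathcal P_X^\perp\}$, a compact set. Choose $\boldsymbol\Gamma\in\mathcal Q$ to maximize $\sigma^2\operatorname{tr}\mathbf S$, where $\mathbf S=\boldsymbol\Gamma(\boldsymbol\Gamma+\sigma^2\mathbf I)^{-1}$. The gradient of this criterion is $(\mathbf I-\mathbf S)^2$. For $v\in\mathcal F_X\cap\mathcal P_X^\perp$, the first order condition gives
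$$\|(\mathbf I-\mathbf S)v\|^2+\sigma^2\operatorname{tr}\mathbf S^2\le\operatorname{tr}\{(\mathbf I-\mathbf S)^2\boldsymbol\Gamma\}+\sigma^2\operatorname{tr}\mathbf S^2=\sigma^2\operatorname{tr}\mathbf S .$$
Adding to $\mathbf S$ the projection on $\mathcal P_X$ gives a smoother of the required form, with risk at most $\sigma^2\operatorname{tr}\mathbf S+C\sigma^2$ on $\mathcal F_X$.

Write $\boldsymbol\Gamma=\sum_l\pi_lv_lv_l^\top$ as a finite convex combination, where $v_l$ is the vector of values of $f_l\in\mathcal F$. Put $F=\sum_l\sqrt{\pi_l}\,\zeta_lf_l$, with independent standard normal $\zeta_l$. Each $\lambda_j(F)$ is centered normal with variance at most one. Therefore
$$E|TF|_m^2\le C\log(2+h),\qquad E\|F-TF\|_X^2\le CR .$$
So $N(0,\boldsymbol\Gamma)$ gives probability at least $1/2$ to $C\sqrt{\log(2+h)}\,\mathcal F_X+C\sqrt R\,B_2$. Since $\sigma^2\mathbf S\preceq\boldsymbol\Gamma$, Anderson's inequality gives the same for $N(0,\sigma^2\mathbf S)$. Lemma A.4 yields $\sigma^2\operatorname{tr}\mathbf S\le C\log(2+h)R$.

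*Lower bound.* We use the following case of a theorem of Giannopoulos and Hartzoulaki (2002). For large $n$, the absolutely convex hull of $n^2$ independent uniform points $\mathbf a_j\in\{-1,1\}^n$ contains $c(B_\infty\cap\sqrt{\log n}\,B_2)$ with positive probability. Fix such points. By polarity, $K_n=\{v:\max_j|\mathbf a_j^\top v|\le1\}$ satisfies
$$B_1\subset K_n\subset C\{B_1+(\log n)^{-1/2}B_2\}.$$
For any $\rho>0$, Theorem 2 gives a polygon with at most $Cn^3$ holes and
$$\rho B_1\subset\mathcal F_X\subset\mathcal P_X+C\rho B_1+C\rho(\log n)^{-1/2}B_2 .\tag{D.1}$$

Let $\widehat v$ be least squares over $\mathcal P_X+C\rho B_1$, and $v^*$ the point of this set nearest to $v$. Let $\boldsymbol\Pi_0$ be the projection on $\mathcal P_X$. Then
$$\|\widehat v-v\|^2\le\|v^*-v\|^2+2\|\boldsymbol\Pi_0\boldsymbol\epsilon\|\,\|\widehat v-v^*\|+C\rho\,\|(\mathbf I-\boldsymbol\Pi_0)\boldsymbol\epsilon\|_\infty .$$
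It follows that
$$R(\sigma)\le C\big(\rho^2/\log n+\sigma^2+\rho\sigma\sqrt{\log n}\big).\tag{D.2}$$

Take $\rho=\sqrt n$ and $\sigma=1$, so that $R(1)\le Cn/\log n$. The average risk of any linear smoother $\mathbf S$ over the vectors $\sqrt n\,\mathbf e_i$ is
$$\|\mathbf I-\mathbf S\|_F^2+\|\mathbf S\|_F^2\ge n/2 .$$
Choosing $n\asymp h^{1/3}$ proves the claim for large $h$. For bounded $h$ it follows from $R_{\rm lin}\ge R$. ∎

### E. Proof of Theorem 4

Write $w=\widehat w$, $\mathbf S=\mathbf S_w$ and $\mathbf M=\mathbf M_w$. Since $(\mathbf I-\mathbf S)^2\preceq\mathbf M$, Assumption 2 bounds the squared bias by $v^\top\mathbf Mv\le C\sum w_\tau$. So the risk is at most $C\Phi(w)$.

Let $\xi\sim N(0,\sigma^2\mathbf S)$ and $F=L_w\xi$. By (4.1) and optimality, $2E\mathcal E_\tau(F)\le1$, with equality unless $w_\tau$ is at its lower limit. Hence $\sum w_\tau\le\sigma^2+2\sigma^2\operatorname{tr}(\mathbf S\mathbf M)$, and
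$$\Phi(w)\le\sigma^2+3\sigma^2\operatorname{tr}\mathbf S .$$

The supremum of a polynomial of bounded degree on a triangle is at most $C$ times its root mean square, whatever the shape of the triangle. So every derivative of $F$ of order $m$ has variance at most $C$ at every point of every triangle.

Apply Theorem 1 with $t=0$. By the Hahn–Banach theorem, each $\lambda_j$ restricted to $\mathbb S$ is an absolutely convex combination of evaluations of such derivatives. Therefore $\operatorname{Var}\lambda_j(F)\le C$ and $E|TF|_m^2\le C\log(n+h)$. The values of $TF$ at the sites are $\xi$. Lemma A.4 with $b=0$ gives $\sigma^2\operatorname{tr}\mathbf S\le C\log(n+h)R(\sigma)$, and (A.1) finishes the proof. ∎

It remains to justify the remark on Assumption 2. Local translation and mollification, joined by a fixed partition of unity, approximate $f\in\mathcal F$ in $C^{m-1}$ by functions that are smooth up to the boundary and satisfy $\limsup|\cdot|_m\le1$. Under uniform refinement, $\mathbb S$ approximates these in $W^{m,\infty}$, because splines of smoothness $r$ and degree $3r+2$ have full approximation power (Lai and Schumaker, 2007, Chapter 10).

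The site values of the splines with $|s|_m\le1$ thus form increasing convex sets that contain $\mathcal P_X$ and have dense union in $\mathcal F_X$. Modulo $\mathcal P_X$, the set $\mathcal F_X$ is a convex body. So one of these sets contains $\mathcal F_X/2$.

### F. Proof of Theorem 5

Put $t=n^{-1/4}$. Constants may now depend on $\boldsymbol\Sigma$, $\sigma$ and a bound on $\boldsymbol\beta_n$.

*(a)* Let $\mathbf g\sim N(0,\mathbf I)$, and let $2\xi$ be the projection of $t\mathbf g$ on $2\mathcal F_X$. With noise $t\mathbf g$, the error $u\in2\mathcal F_X$ of least squares over $\mathcal F_X$ satisfies $\|u\|^2\le2t\mathbf g^\top u-\|u\|^2$. The right side is largest at $u=2\xi$. Hence
$$R_n\le4t\sqrt n\,(E\|\xi\|^2)^{1/2},$$
and it suffices to show that $E\|\xi\|^2=o(\sqrt n)$.

Take $\boldsymbol\beta=(1,0,\dots,0)^\top$, and let $\mathbf z$ be the first column of $\mathbf Z$. Let $P_0$ be the law of the data when all surfaces vanish. The oracle property makes $\widehat\beta_1$ regular and efficient in this one-parameter model. Such an estimator is asymptotically linear in the score (van der Vaart, 1998, Lemma 8.14):
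$$\sqrt n(\widehat\beta_1-1)=\Sigma_{11}^{-1}n^{-1/2}\mathbf z^\top(\mathbf Y-\mathbf z)+o_P(1).\tag{F.1}$$

Let $P_1$ be the mixture in which both $\alpha$ and $\mu_1$ have site values $\xi$. The map $\mathbf g\mapsto\xi$ is odd and $t$-Lipschitz. Hence $E e^{u^\top\xi}\le e^{t^2\|u\|^2/2}$ and $\|\xi\|\le t\|\mathbf g\|$. With $\xi'$ an independent copy,
$$E_0(dP_1/dP_0)^2=Ee^{C\xi^\top\xi'}\le Ee^{C^2\|\mathbf g\|^2/(2n)}=O(1).$$
So $P_1$ is contiguous to $P_0$, and (F.1) holds under $P_1$. There its right side equals
$$\Sigma_{11}^{-1}n^{-1/2}\Big(\sum_iU_{i1}\epsilon_i+\|\xi\|^2\Big)+o_P(1).$$
The oracle limit is uniform over the surfaces, so it also holds under $P_1$. The independent nonnegative shift $\|\xi\|^2/\sqrt n$ must therefore tend to zero in probability. It is at most $\|\mathbf g\|^2/n$, so it tends to zero in mean.

*(b)* Let $\mathbf S$ be the smoother of Theorem 3 at noise level $t$. Let $\boldsymbol\Pi$ project on its eigenvectors with eigenvalues above $1/2$. Then
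$$\operatorname{rank}\boldsymbol\Pi\le4\operatorname{tr}\mathbf S^2=o(n),\qquad\sup_{\mathcal F_X}\|(\mathbf I-\boldsymbol\Pi)v\|^2\le4\sup_{\mathcal F_X}\|(\mathbf I-\mathbf S)v\|^2=o(\sqrt n).$$
Expanding and taking second moments gives
$$n^{-1}\mathbf Z^\top(\mathbf I-\boldsymbol\Pi)\mathbf Z=\boldsymbol\Sigma+o_P(1),\qquad\mathbf Z^\top(\mathbf I-\boldsymbol\Pi)(\mathbf Y-\mathbf Z\boldsymbol\beta_n)=\sum_i\mathbf U_i\epsilon_i+o_P(\sqrt n).$$
So the unpenalized estimator $\widetilde{\boldsymbol\beta}$ restricted to $S$ has the oracle limit.

The SCAD penalty is $O(\lambda^2)$, so the minimizer of (2.2) is consistent. On $S$ it therefore lies where the penalty is constant. For $\mathbf b$ in that region, the criterion exceeds its value at $\widetilde{\boldsymbol\beta}$ by at least
$$c\|\mathbf b-\widetilde{\boldsymbol\beta}\|^2+\sum_{j\notin S}\{p_\lambda(|b_j|)-O_P(n^{-1/2})|b_j|\}.$$
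Now $cx^2/2+p_\lambda(x)\ge c'\lambda x$ for $x\ge0$, and $\sqrt n\lambda\to\infty$. Hence $\widehat{\boldsymbol\beta}=\widetilde{\boldsymbol\beta}$ with probability tending to one.

*(c)* Use the domains in (D.1) with $\rho^2=b_n\sqrt n$. The bound on $R_n$ follows from (D.2).

Given $\mathbf Q\ne0$, choose $i$ with $Q_{ii}\ge\operatorname{tr}\mathbf Q/n$. Let $\mu_1$ have site values $\rho\mathbf e_i$, and let $\alpha$ have site values $\pm\rho\mathbf e_i$. With the same noise, the two resulting estimates differ by $2\rho\,\mathbf Z^\top\mathbf Q\mathbf e_i/\mathbf Z^\top\mathbf Q\mathbf Z$.

By symmetry, $\mathbf Z^\top\mathbf Q\mathbf e_i\ge\rho Q_{ii}$ with probability at least $1/2$. By Markov's inequality, $\mathbf Z^\top\mathbf Q\mathbf Z\le CnQ_{ii}$ with probability at least $3/4$. So the difference is at least $cb_n/\sqrt n$ with probability at least $1/4$, which rules out uniform root-$n$ consistency.

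We now construct an efficient estimator. The sites are equally spaced on a line, so $\|\boldsymbol\Pi_0\mathbf e_i\|^2\le C/n$. By (D.1), for $v\in C\mathcal F_X$ we can write $v'=(\mathbf I-\boldsymbol\Pi_0)v=v^{(1)}+v^{(2)}$, with $\|v^{(1)}\|_1\le C\rho$ and $\|v^{(2)}\|^2=o(\sqrt n)$. With $L=\log n$, it follows that
$$\sum_i\min(v_i'^2,L^2)\le2L\|v^{(1)}\|_1+2\|v^{(2)}\|^2=o(\sqrt n).\tag{F.2}$$

Clip the entries of $(\mathbf I-\boldsymbol\Pi_0)\mathbf Z$ and $(\mathbf I-\boldsymbol\Pi_0)\mathbf Y$ at $\pm2L$, obtaining $\check{\mathbf Z}$ and $\check{\mathbf Y}$. Before clipping, both mean vectors satisfy (F.2). With probability tending to one, all noise entries are smaller than $L$ in absolute value.

There are $o(\sqrt n/L^2)$ indices at which either mean exceeds $L$ in absolute value, and they contribute $o(\sqrt n)$ to each inner product. At the other indices there is no clipping, and the means have squared norm $o(\sqrt n)$. Therefore
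$$\check{\mathbf Z}^\top(\check{\mathbf Y}-\beta_n\check{\mathbf Z})=\sum_iU_i\epsilon_i+o_P(\sqrt n),\qquad\|\check{\mathbf Z}\|^2/n=\Sigma+o_P(1).$$
The estimator $\check{\mathbf Z}^\top\check{\mathbf Y}/\|\check{\mathbf Z}\|^2$, set to zero when its absolute value is below $n^{-1/4}$, has the oracle property. ∎
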